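\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\gh}{\widehat g_n}

\begin{document}

\begin{center}
{\Large\sc Exact consistency thresholds for nearest-neighbour minimization
of the mean absolute percentage error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf R\'esum\'e.} Les poids $1/|Y_i|$ transforment une m\'ethode de
r\'egression m\'ediane en une m\'ethode pour l'erreur relative moyenne. Nous
d\'eterminons exactement, en fonction des deux queues de la cible, quand ils
donnent une r\`egle des plus proches voisins consistante. Sous le seuil
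obtenu, aucune autre pond\'eration des voisins n'est consistante.
\smallskip

{\bf Mots-cl\'es.} MAPE, plus proches voisins, bornes inf\'erieures
\bigskip

{\bf Abstract.} The weights $1/|Y_i|$ turn a median regression method into a
method for the Mean Absolute Percentage Error (MAPE). Consistency has been
proved for bounded model classes and targets bounded away from zero. We find
exactly how far these two restrictions can be relaxed when the empirical risk
is minimized over the $k_n$ nearest neighbours. For arbitrary tail bounds on
the target that make $1/|Y|$ integrable, an integral test is necessary and
sufficient for consistency in probability. When it fails, one distribution
defeats every way of weighting the neighbours. For untruncated rules, an
additional series test characterizes almost sure consistency. Even with
finite variance, a power of $n$ neighbours can be required, and the two modes
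of convergence then have different thresholds.

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $i\geq1$, be independent copies of a pair $Z=(X,Y)$ in
$\R^d\times\R$, with $Y\neq0$ almost surely. We write $\mu$ for the law of
$X$, $W=1/|Y|$ and $W_i=1/|Y_i|$. The MAPE of a model $g$ and its optimal
value over measurable functions are
\[
L(g)=\E\bigl(W\,|g(X)-Y|\bigr),\qquad L^*=\inf_g L(g)\leq L(0)=1 .
\]
A rule $g_n$ built from $Z_1,\dots,Z_n$ is \emph{weakly} (resp.\
\emph{strongly}) \emph{consistent} on a set of laws if $L(g_n)\to L^*$ in
probability (resp.\ almost surely) under each of them. We only consider laws
without distance ties: for every $x$, the variable $\|X-x\|$ has no atom.

De Myttenaere, Le Grand and Rossi \cite{source} give two results, developed
with Golden in \cite{journal}. The practical one is that a solver for the
Mean Absolute Error (MAE) minimizes the MAPE once it is given the weights
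$W_i$. The theoretical one is that empirical risk minimization (ERM) over
dense classes of VC-dimension $v_n$, bounded by $B_n$, is consistent if
\begin{equation}\label{eq:source}
|Y|\geq\lambda>0\qquad\text{and}\qquad v_nB_n^2\log B_n=o(n).
\end{equation}

The first result involves neither $\lambda$ nor $B_n$, so it is natural to
ask how far consistency survives without them. We answer this question for
local ERM, that is, for the reweighted nearest-neighbour median. The answer
carries over to global ERM on regular histograms.

\section{Practical resolution}

Throughout, $k_n\in\{1,\dots,n\}$ and $B_n\in(0,\infty]$ are deterministic and
\begin{equation}\label{eq:stone}
k_n\to\infty,\qquad k_n/n\to0,\qquad B_n\to\infty .
\end{equation}
The value $B_n=\infty$ means that there is no truncation. Let
$\mathcal N_n(x)$ contain the indices of the $k_n$ nearest neighbours of $x$
among $X_1,\dots,X_n$. Local ERM, in the sense of \cite{BV}, predicts
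\begin{equation}\label{eq:rule}
\gh(x)\in\arg\min_{|a|\leq B_n}J_n(x,a),\qquad
J_n(x,a)=\frac1{|\mathcal N_n(x)|}\sum_{i\in\mathcal N_n(x)}W_i\,|a-Y_i| ,
\end{equation}
with any measurable choice of minimizer. This is a weighted median of the
neighbours' targets, projected on $[-B_n,B_n]$.

Our lower bounds cover a larger family. We call a measurable rule $g_n$
\emph{internal} if $g_n(x)$ is always the projection on $[-B_n,B_n]$ of some
number between the smallest and the largest of the $Y_i$,
$i\in\mathcal N_n(x)$. That number may depend on $x$ and on the whole sample.
The rule $\gh$ is internal. So is every mean or quantile of the neighbours
with non-negative weights, before or after a monotone change of scale such as
the logarithm, and so is their minimum.

\section{Theoretical considerations}

We describe the tails of the target by a reference variable $V>0$ with
$\E(1/V)<\infty$. (If $\E W=\infty$, every non-zero constant has infinite
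risk \cite[Proposition 1]{journal}.) Let $\mathcal P(V)$ be the set of laws
for which there is $C\geq1$ such that
\begin{equation}\label{eq:class}
\Prob(|Y|>t)\leq C\,\Prob(V>t),\qquad \Prob(|Y|<t)\leq C\,\Prob(V<t)
\qquad\text{for all }t>0 .
\end{equation}
Every law with $\E W<\infty$ belongs to $\mathcal P(|Y|)$. For $t,s\geq0$ and
$0<u<1$, set
\[
F(t)=\Prob(V>t),\qquad Q(u)=\inf\{t>0:F(t)\leq u\},\qquad
\Lambda(s)=\int_0^{\min(s,1)}\frac{dr}{Q(1-r)} .
\]
Thus $\Lambda(s)$ is the part of $\E(1/V)$ due to the lowest fraction $s$ of
the values of $V$. We write $\Lambda^{-1}$ for the inverse of $\Lambda$ on
$[0,1]$, with $\Lambda^{-1}(y)=1$ for $y>\Lambda(1)$. For $0<c<1$, let
\[
T_n(c)=\min\Bigl\{B_n,\,Q\Bigl(\frac{ck_n}{n}\Bigr)\Bigr\},\qquad
\Delta_n(c)=\int_0^{T_n(c)}\Lambda\Bigl(\frac{F(t)}{k_n}\Bigr)dt .
\]

\begin{theorem}\label{th:weak}
In every dimension $d\geq1$, the following are equivalent.
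\begin{enumerate}
\item[(a)] The rule $\gh$ is weakly consistent on $\mathcal P(V)$.
\item[(b)] Some internal rule is weakly consistent on $\mathcal P(V)$.
\item[(c)] For every $c\in(0,1)$, $\Delta_n(c)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:strong}
Suppose that $B_n=\infty$, that $k_n$ is non-decreasing and that
$k_n/\log n\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] The rule $\gh$ is strongly consistent on $\mathcal P(V)$.
\item[(b)] Some internal rule is strongly consistent on $\mathcal P(V)$.
\item[(c)] For every $c\in(0,1)$, $\Delta_n(c)\to0$ and
\begin{equation}\label{eq:series}
\sum_{j\geq1}\exp\Bigl\{-2^j\Lambda^{-1}\Bigl(\frac{c}{T_{2^j}(c)}\Bigr)\Bigr\}<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

In both theorems, when (c) fails, a single law with $Y>0$ and $X$ uniform on
a segment defeats all internal rules. Changing the weights $W_i$ therefore
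cannot lower the threshold.

The integral has a simple reading. The region where the prediction exceeds
$t$ is made of about $nF(t)/k_n$ neighbourhoods. Each can hide a mass $1/n$
of small targets that the sample has missed, and $\Lambda(F(t)/k_n)$ is the
largest weight of all this hidden mass. The first two corollaries keep the
assumption $|Y|\geq\lambda$, and the third removes it.

\begin{corollary}\label{cor:clip}
Let $\lambda>0$. The rule $\gh$ is weakly consistent on all laws with
$|Y|\geq\lambda$ if and only if $B_n=O(k_n)$. If also $B_n=o(n/\log n)$, it
is strongly consistent on them. In particular, no choice of $k_n$ works for
all these laws without truncation.
\end{corollary}

\begin{corollary}\label{cor:mean}
If $V\geq\lambda>0$ and $B_n=\infty$, then $\gh$ is weakly consistent on
$\mathcal P(V)$ if and only if $k_n/\E\min(V,n)\to\infty$.
\end{corollary}

\begin{corollary}\label{cor:power}
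Let $B_n=\infty$. Suppose that $\Prob(V>t)\asymp t^{-\alpha}$ at infinity and
$\Prob(V<t)\asymp t^{\beta}$ at zero, with $\alpha>0$ and $1<\beta\leq\infty$,
where $\beta=\infty$ means that $V$ is bounded away from zero. Put
$\theta=\alpha(1-1/\beta)$. Then $\gh$ is weakly consistent on $\mathcal P(V)$
\begin{itemize}
\item for $\theta>1$, under \eqref{eq:stone} alone;
\item for $\theta=1$, if and only if $k_n/(\log n)^{\alpha}\to\infty$;
\item for $\theta<1$, if and only if $k_n/n^{1-\theta}\to\infty$.
\end{itemize}
For $\theta<1$ and non-decreasing $k_n$, strong consistency on
$\mathcal P(V)$ holds if the ratio
$k_n/\bigl(n^{1-\theta}(\log\log n)^{\theta}\bigr)$ tends to infinity, and
fails if this ratio is bounded.
\end{corollary}

For example, take $\alpha=3$ and $\beta=6/5$, so that $\E Y^2$ and $\E W$ are
finite. With $k_n\sim\sqrt n$, no internal rule is weakly consistent on
$\mathcal P(V)$. With $k_n=\lceil\sqrt{n\log\log n}\,\rceil$, the rule $\gh$
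is weakly but not strongly consistent.

The same test governs an instance of the estimator of \cite{source}.

\begin{proposition}\label{prop:hist}
Let $G_n$ consist of the functions bounded by $B_n$ that are constant on each
of $v_n$ equal cells of $(0,1)$, where $v_n\to\infty$ and $v_n\log n=o(n)$.
ERM over $G_n$ is weakly consistent on the laws of $\mathcal P(V)$ with $X$
uniform on $(0,1)$ if and only if condition (c) of Theorem~\ref{th:weak}
holds with $k_n=n/v_n$. It is weakly consistent on all laws with this design
and $|Y|\geq\lambda$ if and only if $v_nB_n=O(n)$.
\end{proposition}

For these classes, whose VC-dimension is of order $v_n$, the growth condition
in \eqref{eq:source} can thus be weakened to $v_nB_n=O(n)$ and no further.

For ordinary nearest-neighbour regression, Stone \cite{Stone} proved that
$k_n\to\infty$ and $k_n/n\to0$ suffice for every integrable target, and he
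also treated conditional quantiles. Devroye, Gy\"orfi, Krzy\.zak and Lugosi
\cite{DGKL} proved almost sure versions for the average. These results handle
the MAPE only for predictions bounded by a constant
(Lemma~\ref{lem:trunc}). Local smoothers for the squared relative error were
studied under smoothness assumptions in \cite{Jones}. Gy\"orfi, Pestov, Walk
and Weiss \cite{GPWW} show that unbounded targets can make nearest-neighbour
averages inconsistent. Their obstruction comes from the geometry of a metric
space, whereas ours occurs on an interval. Defeating a procedure by an unseen
event of large cost is an old idea \cite{BS}, recently used for unbounded
metric losses in \cite{THK}. We know of no earlier necessary and sufficient
condition for nearest-neighbour rules under the MAPE.

The proof has three parts. We first reduce consistency to a bound on large
predictions (Section~\ref{sec:trunc}). We then obtain this bound by a covering
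argument and apply it (Sections~\ref{sec:cover} to~\ref{sec:cons}). Finally we
construct the counterexamples (Section~\ref{sec:lower}). Since $\gh$ is
internal, (a) implies (b) in both theorems. The special cases are derived in
Section~\ref{sec:special}.

\subsection{Truncation}\label{sec:trunc}

We have $Q(u)>t$ if and only if $F(t)>u$. In particular $F(Q(u))\leq u$, and
$Q$ maps the uniform law on $(0,1)$ to the law of $V$. The function
$r\mapsto1/Q(1-r)$ is positive, non-increasing and integrable. Hence $\Lambda$
is continuous, concave and subadditive, $\Lambda(as)\leq a\Lambda(s)$ for
$a\geq1$, and
\begin{equation}\label{eq:var}
\Lambda(s)=\inf_{w\geq0}\bigl\{ws+\E(1/V-w)_+\bigr\}.
\end{equation}
For $0<s<1$ the infimum is attained at $w=1/Q(1-s)$. Let $F_Y,Q_Y,\Lambda_Y$
be the same functions with $|Y|$ in place of $V$. Under \eqref{eq:class},
$\E(W-w)_+\leq C\,\E(1/V-w)_+$, so
\begin{equation}\label{eq:dom}
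\Lambda_Y\leq C\Lambda,\qquad \Lambda_Y(F_Y(t)/k)\leq C^2\Lambda(F(t)/k).
\end{equation}
Moreover $F(t)>ck_n/n$ for $t<T_n(c)$, so that
$\Delta_n(c)\geq T_n(c)\Lambda(c/n)$ and
\begin{equation}\label{eq:top}
T_n(c)\,\Lambda(u/n)\leq (u/c)\,\Delta_n(c)\qquad\text{for }u\geq1 .
\end{equation}

We use the following published result. Let $Y'$ be an integrable response,
and suppose that $k_n\to\infty$, $k_n/n\to0$ and that there are no distance
ties. The average of $Y'_i$ over $\mathcal N_n(x)$ then converges to
$\E(Y'\mid X=x)$ in $L_1(\mu)$, in probability \cite{Stone}. The convergence
is almost sure if $Y'$ is bounded or if $k_n/\log n\to\infty$
\cite[Theorems 1 and 2]{DGKL}.

Let $\nu(A)=\E(W\I_{X\in A})$ and $L^*_M=\inf_{\|g\|_\infty\leq M}L(g)$.

\begin{lemma}\label{lem:trunc}
Suppose $\E W<\infty$. Then $L_M^*\to L^*$ as $M\to\infty$. For fixed $M>0$
and $B_n\geq M$,
\[
L(\gh)\leq L_M^*+\eta_n+\int_M^\infty\nu(|\gh|>t)\,dt ,
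\]
where $\eta_n\to0$ in probability. If $W$ is bounded or
$k_n/\log n\to\infty$, then $\eta_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Write $g^M$ for the projection of $g$ on $[-M,M]$. By convexity,
$W|g^M(X)-Y|\leq\max\{1,W|g(X)-Y|\}$. Dominated convergence gives the first
claim.

Let $J(x,a)=\E(W|a-Y|\mid X=x)$, computed from a regular conditional law, and
$\eta_n=2\int\sup_{|a|\leq M}|J_n(x,a)-J(x,a)|\,d\mu(x)$. By convexity,
$\gh^M(x)$ minimizes $J_n(x,\cdot)$ on $[-M,M]$, so
$L(\gh^M)\leq L_M^*+\eta_n$. Also
$L(\gh)\leq L(\gh^M)+\int(|\gh|-M)_+d\nu$, which is the stated inequality.

The function $J(x,\cdot)$ is Lipschitz with constant $\E(W\mid X=x)$, and
$J_n(x,\cdot)$ is Lipschitz with constant the average of $W_i$ over
$\mathcal N_n(x)$. Apply the quoted result to $Y'=W$ and to $Y'=W|a-Y|$, for
$a$ in a finite $\varepsilon$-net of $[-M,M]$. This gives
$\eta_n\leq4\varepsilon\E W+o(1)$ in the required mode, for every
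$\varepsilon>0$.
\end{proof}

\subsection{Coverings}\label{sec:cover}

Fix $t>0$. Call an observation \emph{high} if $|y|>t$, and \emph{low}
otherwise. If $\gh(x)>t$, the left derivative of $J_n(x,\cdot)$ at $\gh(x)$ is
non-positive. So the neighbours with $Y_i<\gh(x)$ weigh no more than those
with $Y_i\geq\gh(x)$. The case $\gh(x)<-t$ is symmetric. Therefore
$|\gh(x)|>t$ implies
\begin{equation}\label{eq:median}
\sum_{i\in\mathcal N_n(x),\ \mathrm{low}}W_i\leq
\sum_{i\in\mathcal N_n(x),\ \mathrm{high}}W_i
\qquad\text{and}\qquad
\#\{i\in\mathcal N_n(x),\ \mathrm{high}\}\geq\frac{k_n}2 .
\end{equation}
The second inequality follows from the first, because low weights are at
least $1/t$ and high weights are less than $1/t$.

Now fix real numbers $w,k>0$ and a finite list $H$ of high observations. Let
$W(H)$ be the sum of $1/|y|$ over $H$, and let
$\omega(x,y)=\min(1/|y|,w)\I_{|y|\leq t}$. We say that an observation belongs
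to a subset of $\R^d$ when its input does. For a finite list $S$ of
observations, let $A(S)$ be the set of centres of the closed balls $O$ such that
\begin{equation}\label{eq:A}
|H\cap O|\geq k/2\qquad\text{and}\qquad\sum_{z\in S\cap O}\omega(z)\leq W(H\cap O).
\end{equation}
This set does not depend on the order of $S$, and it shrinks as $S$ grows. It
is measurable, since it suffices to consider the balls with a point of $H$ on
their boundary.

\begin{lemma}\label{lem:cover}
Let $\gamma=3^d$. For every finite list $S$,
\[
\sum_{z\in S}\omega(z)\,\I_{z\in A(S\setminus z)}\leq
D:=\gamma W(H)+\frac{2\gamma w|H|}{k}.
\]
\end{lemma}

\begin{proof}
We use the greedy selection from Besicovitch's covering theorem. For each
$z\in S$ with $z\in A(S\setminus z)$, choose a ball $O_z$, centred at its
input, that satisfies \eqref{eq:A} for $S\setminus z$. Examine these balls by
non-increasing radius, and keep a ball if its centre lies in no ball already
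kept. The kept balls cover all the centres.

The distance between two kept centres exceeds both radii. If both balls
contain a point $o$, the centres therefore differ from $o$ and are seen from
$o$ at an angle greater than $\pi/3$. By a volume comparison, there are at
most $3^d$ unit vectors with mutual distances greater than $1$. So no point
lies in more than $\gamma$ kept balls.

Each kept ball contains at least $k/2$ elements of $H$, so at most
$2\gamma|H|/k$ balls are kept. The sum of $\omega$ over $S\cap O_z$, including
$z$, is at most $w+W(H\cap O_z)$. Summing over the kept balls gives the result.
\end{proof}

\subsection{Exponential bound}\label{sec:exp}

Lemma~\ref{lem:cover} is a leave-one-out bound. We turn it into an
exponential bound by the forward and backward martingale argument of
Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. Their final
aggregation step is not needed here because $A(S)$ is monotone. Hanneke
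\cite{Hanneke} used monotone error regions for a similar purpose.

\begin{proposition}\label{prop:exp}
Suppose $\E W<\infty$. Let $N\geq4$, $k\geq2\gamma$, $0<u\leq N/2$ and
$M,T\in(0,\infty)$, and put $K_N=\#\{i\leq2N:|Y_i|>M\}$. With probability at
least $1-2e^{-u}$, either $K_N>N/2$ or, for all $n\in[N,2N]$ with $k_n\geq k$,
\begin{multline}\label{eq:exp}
\int_M^{\max(M,T)}\nu(|\gh|>t)\,dt\leq F_Y(M)+32\gamma\frac{K_N}N\\
+256\gamma\Bigl\{\int_0^T\Lambda_Y\Bigl(\frac{F_Y(t)}k\Bigr)dt
+T\Lambda_Y\Bigl(\frac uN\Bigr)\Bigr\}.
\end{multline}
\end{proposition}

\begin{proof}
We may assume $T>M$. For $t\in[M,T]$, let $s_t=F_Y(t)/k+u/N\in[u/N,2/3]$ and
$w_t=1/Q_Y(1-s_t)$.

\emph{One level.} Fix $t$ and write $w=w_t$. Let $H=H_t$ list the high
observations among $Z_1,\dots,Z_{2N}$. Condition on their indices and values,
and suppose $|H|\leq N/2$. Put $m=\lfloor N/4\rfloor\geq N/8$. The first $2m$
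low observations $\xi_1,\dots,\xi_{2m}$ have indices at most $N$. They are
independent, with the law $P_t$ of $Z$ given $|Y|\leq t$. Define
\[
A_i=A(\xi_1,\dots,\xi_i),\qquad
\rho_i=\frac1w\int\omega(z)\I_{z\in A_i}\,dP_t(z),\qquad
U_i=\frac{\omega(\xi_i)}w\I_{\xi_i\in A_{i-1}}\in[0,1],
\]
and $U=U_{m+1}+\dots+U_{2m}$. Since $e^{-a}\leq1-a/2$ on $[0,1]$, we have
$\E(e^{-U_i}\mid\xi_1,\dots,\xi_{i-1})\leq e^{-\rho_{i-1}/2}$. As $\rho_i$ is
non-increasing in $i$, it follows that
\[
\E\exp(m\rho_{2m}/2-U)\leq1 .
\]
Let $\mathcal G_i$ be generated by the unordered list $\{\xi_1,\dots,\xi_i\}$
and by $\xi_{i+1},\dots,\xi_{2m}$. The variables $U_{i+1},\dots,U_{2m}$ are
$\mathcal G_i$-measurable. Exchangeability and Lemma~\ref{lem:cover} give
$\E(U_i\mid\mathcal G_i)\leq D/(wi)$. Since $e^a\leq1+2a$ on $[0,1]$, we get
$\E(e^{U_i}\mid\mathcal G_i)\leq e^{2D/(wm)}$ for $i>m$. Conditioning
successively on $\mathcal G_{m+1},\dots,\mathcal G_{2m}$ yields
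$\E e^U\leq e^{2D/w}$. By the Cauchy--Schwarz inequality,
\[
\E\exp(m\rho_{2m}/4-D/w)\leq1 .
\]

We now remove the conditioning. The variable $|H|$ is binomial and
$2\gamma/k\leq1$, so $\E e^{2\gamma|H|/k}\leq e^{8\gamma NF_Y(t)/k}$. Set
\[
\zeta_t=\Bigl(\frac{m\rho_{2m}}8-\frac{\gamma W(H)}{2w}
-\frac{4\gamma NF_Y(t)}k\Bigr)_+
\]
if $|H|\leq N/2$, and $\zeta_t=0$ otherwise. A second application of the
Cauchy--Schwarz inequality gives $\E e^{\zeta_t}\leq2$.

Suppose $K_N\leq N/2$, so that $|H|\leq N/2$. Let $n\in[N,2N]$ with
$k_n\geq k$. Almost surely, for $\mu$-almost every $x$, the neighbours of $x$
are exactly those of $Z_1,\dots,Z_n$ that lie in some closed ball centred at
$x$. If $|\gh(x)|>t$, then \eqref{eq:median} shows that this ball satisfies
\eqref{eq:A} for $S=(\xi_1,\dots,\xi_{2m})$. Thus $x\in A_{2m}$. Since
$W\leq W\I_{|Y|>t}+(W-w)_++\omega(Z)$, we obtain
\begin{gather*}
\nu(|\gh|>t)\leq\E(W\I_{|Y|>t})+\E(W-w_t)_++w_t\rho_{2m},\\
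w_t\rho_{2m}\leq32\gamma\frac{W(H_t)}N
+w_t\Bigl(256\gamma\frac{F_Y(t)}k+64\frac{\zeta_t}N\Bigr).
\end{gather*}

\emph{All levels.} Let $\bar\zeta=\int_M^Tw_t\zeta_t\,dt\big/\int_M^Tw_t\,dt$.
Jensen's inequality gives $\E e^{\bar\zeta}\leq2$, so $\bar\zeta\leq u$ with
probability at least $1-2e^{-u}$. On this event, integrate the last two
inequalities over $[M,T]$. Because
$\int_M^\infty|y|^{-1}\I_{|y|>t}\,dt\leq\I_{|y|>M}$, the terms
$\E(W\I_{|Y|>t})$ and $W(H_t)$ integrate to at most $F_Y(M)$ and $K_N$. By
\eqref{eq:var}, the other terms contribute at most
\[
256\gamma\int_M^T\bigl\{w_ts_t+\E(W-w_t)_+\bigr\}dt
=256\gamma\int_M^T\Lambda_Y(s_t)\,dt .
\]
The subadditivity of $\Lambda_Y$ gives \eqref{eq:exp}.
\end{proof}

\subsection{Consistency}\label{sec:cons}

Fix a law satisfying \eqref{eq:class} and $M$ with $F_Y(M)<1/4$. Almost
surely, $K_N/N\to2F_Y(M)<1/2$.

\begin{proof}[Proof that (c) implies (a) in Theorem~\ref{th:weak}]
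Fix $c\in(0,1)$ and $u\geq1$. Apply Proposition~\ref{prop:exp} with $N=n$,
$k=k_n$ and $T=T_n(c)$. By \eqref{eq:dom} and \eqref{eq:top}, the braces in
\eqref{eq:exp} are at most $(C^2+Cu/c)\Delta_n(c)$, which tends to zero.

If $\|\gh\|_\infty>T$, then $T=Q(ck_n/n)$ and, by \eqref{eq:median}, at least
$k_n/2$ of $|Y_1|,\dots,|Y_n|$ exceed $T$. The expected number of such targets
is at most $Cck_n$, so this has probability at most $2Cc$. With
Lemma~\ref{lem:trunc}, for every $\varepsilon>0$,
\[
\limsup_n\Prob\bigl\{L(\gh)>L_M^*+65\gamma F_Y(M)+\varepsilon\bigr\}
\leq2e^{-u}+2Cc .
\]
Let $u\to\infty$, $c\to0$, and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof that (c) implies (a) in Theorem~\ref{th:strong}]
Fix $c\leq1/(16C)$. For large $j$, apply Proposition~\ref{prop:exp} with
\[
N=2^j,\qquad k=k_N,\qquad T=T_N(c),\qquad
u=N\min\{1/2,\Lambda^{-1}(c/T)\}.
\]
The probabilities $2e^{-u}$ are summable in $j$ by \eqref{eq:series}, and the
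braces are at most $C^2\Delta_N(c)+Cc$. The number of $i\leq2N$ with
$|Y_i|>T$ is binomial with mean at most $2Cck$. It reaches $k/2$ with
probability at most $e^{4Cck-k/2}\leq e^{-k/4}$, which is summable because
$k_{2^j}/j\to\infty$. When it does not reach $k/2$, \eqref{eq:median} gives
$\|\gh\|_\infty\leq T$ for all $n\in[N,2N]$. By the Borel--Cantelli lemma and
Lemma~\ref{lem:trunc}, almost surely
\[
\limsup_nL(\gh)\leq L_M^*+65\gamma F_Y(M)+256\gamma Cc .
\]
Let $c\to0$ and $M\to\infty$ along sequences.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

In both constructions, $X$ is uniform on $(0,1)$, seen as a segment of
$\R^d$. There are no distance ties. By Chernoff's bound, an interval of length
$2k_n/n$ contains fewer than $k_n$ of $X_1,\dots,X_n$ with probability at most
$e^{-k_n/4}$. We denote by $g_n$ an arbitrary internal rule.

\begin{proof}[Proof that (b) implies (c) in Theorem~\ref{th:weak}]
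Suppose that $\Delta_n(c)\geq2\delta>0$ for infinitely many $n$.

\emph{The law.} Start with $b_1=1$. Given $b=b_j$, choose $n=n_j$ larger than
at the previous stages, with $\Delta_n(c)\geq2\delta$. Take it so large that
$k=k_n\geq2$ exceeds its values at the previous stages and that, with $p=k/n$,
\[
p\leq b/4,\qquad Q(b/4)\Lambda(1/k)\leq\delta/2 .
\]
Then choose $b_{j+1}\in(0,p/k)$ with $T_n(c)\Lambda(b_{j+1})\leq\delta/2$, and
put
\[
\Sigma_j=\Bigl(b_{j+1},\frac{b/2-p}{k}\Bigr),\qquad
\Gamma_j=\{p+ks:s\in\Sigma_j\}\subset(p,b/2).
\]
Both intervals lie in $(b_{j+1},b_j)$, and $b_j\to0$.

Given $X=x$, the target takes the \emph{regular} value $Q(cx/4)$, with one
exception. If $x=p+ks\in\Gamma_j$, where $p$ and $k$ are those of stage $j$,
then with probability $1/k$ it takes the \emph{exceptional} value $Q(1-s)$.
The intervals $\Sigma_j$ are disjoint, so $Y$ is the image under $Q$ of a
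variable with density at most $4/c+1$ on $(0,1)$. The law therefore belongs to
$\mathcal P(V)$.

\emph{The predictions.} Consider stage $j$. Let $\Omega_j$ be the event that
$(0,2p)$ contains at least $k$ of the $n$ inputs, so that
$\Prob(\Omega_j)\to1$. Condition on inputs for which $\Omega_j$ holds. The
neighbours of any $x\in\Gamma_j$ lie in the ball $(0,2x)\subset(0,b)$. There,
targets are exceptional independently, each with probability at most $1/k$.
With probability at least $(1-1/k)^k\geq1/4$, all neighbours of $x$ are
regular, and then
\[
g_n(x)\geq\psi(x):=\min\{B_n,Q(cx/2)\}.
\]
Let $R_0=\int_{\Sigma_j}\psi(p+ks)\,d\Lambda(s)<\infty$. Let $R$ be the same
integral restricted to those $s$ for which all neighbours of $p+ks$ are
regular. Then $0\leq R\leq R_0$, and the conditional mean of $R$ is at least
$R_0/4$. Hence
\[
\Prob(R\geq R_0/8)\geq\Prob(\Omega_j)/7 .
\]

To bound $R_0$, let $t<T_n(c)$, so that $F(t)>cp$. If
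$b_{j+1}<s<\min\{F(t),b/4\}/k$, then $s\in\Sigma_j$ and $c(p+ks)/2<F(t)$,
whence $\psi(p+ks)>t$. Since $F(t)>b/4$ only for $t<Q(b/4)$,
\begin{align*}
R_0&\geq\int_0^{T_n(c)}\Bigl\{\Lambda\Bigl(\frac{\min\{F(t),b/4\}}k\Bigr)
-\Lambda(b_{j+1})\Bigr\}dt\\
&\geq\Delta_n(c)-Q(b/4)\Lambda(1/k)-T_n(c)\Lambda(b_{j+1})\geq\delta .
\end{align*}

\emph{The risk.} Given the sample, $g_n$ is positive and bounded. Compare it
with the model equal to $0$ on $(0,b)$ and to $g_n$ elsewhere. Since
$|a-y|/y\geq a/y-1$ for $y>0$,
\[
L(g_n)-L^*\geq\int_{(0,b)}g_n\,d\nu-2b
\geq\int_{\Sigma_j}g_n(p+ks)\,d\Lambda(s)-2b\geq R-2b .
\]
The middle inequality keeps only the exceptional targets on $\Gamma_j$. Thus
$\limsup_n\Prob\{L(g_n)-L^*\geq\delta/16\}\geq1/7$.
\end{proof}

\begin{proof}[Proof that (b) implies (c) in Theorem~\ref{th:strong}]
By the preceding construction, we may assume that $\Delta_n(c)\to0$ for every
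$c$. Suppose that \eqref{eq:series} fails for some $c$. Then $V$ is unbounded.

\emph{A sparse sequence of scales.} Put
\[
p_j=k_{2^j}/2^j,\qquad \tau_j=Q(cp_j/2),\qquad h_j=\Lambda^{-1}(c/(4\tau_j)).
\]
We have $p_j\to0$, $\tau_j\to\infty$ and $h_j\to0$. By \eqref{eq:top} with
$c/2$, $\tau_j\Lambda(u/2^j)\to0$ for every $u\geq1$, so $2^jh_j\to\infty$.
Select a first index beyond which $p_j,h_j\leq1/12$ and $2^jh_j\geq1$. After a
selected index $i$, select the first $i'>i$ such that $p_{i'}\leq p_i/2$ and
$\tau_{i'}\geq2\tau_i$.

If $i\leq j<i'$, then $p_j>p_i/2$ or $\tau_j<2\tau_i$. In both cases
$T_{2^j}(c)=Q(cp_j)\leq2\tau_i$. Since $\Lambda(2h_i)\leq c/(2\tau_i)$, we get
$\Lambda^{-1}(c/T_{2^j}(c))\geq2h_i$. The terms of \eqref{eq:series} with
$i\leq j<i'$ therefore sum to at most $2\exp(-2^{i+1}h_i)$. So the sum of
$\exp(-2^{i+1}h_i)$ over the selected indices diverges. The indices with
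$h_i>p_i$ contribute at most $\sum_i\exp(-2k_{2^i})<\infty$, and we discard
them.

After relabelling, we have increasing powers of two $n_l$ and numbers
$p_l=k_{n_l}/n_l$, $\tau_l=Q(cp_l/2)$ and $h_l\leq p_l\leq1/12$ such that
\[
p_{l+1}\leq p_l/2,\qquad \tau_{l+1}\geq2\tau_l,\qquad
\tau_l\Lambda(h_l)=c/4,\qquad \sum_le^{-2n_lh_l}=\infty .
\]

\emph{The law.} Place disjoint intervals $I_l$ of length $6p_l$ in $(0,1)$.
In the middle third of $I_l$, place a translate $\Gamma_l$ of
$(h_{l+1},h_l)$. Let $f=Q(1-s)$ at the point of $\Gamma_l$ corresponding to
$s$, let $f=\tau_l$ on $I_l\setminus\Gamma_l$, and let $f=t_0:=Q(1/2)$
elsewhere. Take $Y=f(X)$, so that $L^*=0$.

The values on $\Gamma_l$ are at most $t_0$, and $\tau_l\geq t_0$. For
$t\geq t_0$,
\[
\Prob(Y>t)\leq6\sum_{l:\,p_l<2F(t)/c}p_l\leq24F(t)/c .
\]
For $t\leq t_0$, we have $\Prob(Y<t)\leq\Prob(V<t)$ because the intervals
$(h_{l+1},h_l)$ are disjoint. In the remaining cases, the probability
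involving $V$ in \eqref{eq:class} is at least $1/2$. So the law belongs to
$\mathcal P(V)$.

\emph{The risk.} Let $\Omega_l$ be the event that none of $X_1,\dots,X_{n_l}$
falls in $\Gamma_l$. Then
$\Prob(\Omega_l)\geq(1-h_l)^{n_l}\geq e^{-2n_lh_l}$, so these probabilities
have infinite sum. The $\Gamma_l$ are disjoint, so for $l<l'$,
\[
\Prob(\Omega_l\cap\Omega_{l'})
=(1-|\Gamma_l|-|\Gamma_{l'}|)^{n_l}(1-|\Gamma_{l'}|)^{n_{l'}-n_l}
\leq\Prob(\Omega_l)\Prob(\Omega_{l'}).
\]
The partial sums of $\sum_l\I_{\Omega_l}$ thus have variance at most their
mean. By Chebyshev's inequality, infinitely many $\Omega_l$ occur almost
surely.

Also $\sum_le^{-k_{n_l}/4}<\infty$. Almost surely, for large $l$, the middle
third of $I_l$ contains at least $k_{n_l}$ of the first $n_l$ inputs. The
neighbours of every $x\in\Gamma_l$ then lie in $I_l$. On $\Omega_l$ their
targets all equal $\tau_l$, so $g_{n_l}=\tau_l$ on $\Gamma_l$ and
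\[
L(g_{n_l})\geq\tau_l\bigl(\Lambda(h_l)-\Lambda(h_{l+1})\bigr)-h_l\geq c/8-h_l .
\]
Hence $\limsup_nL(g_n)\geq c/8>L^*$ almost surely.
\end{proof}

\subsection{Special cases}\label{sec:special}

\begin{proof}[Proof of Corollary~\ref{cor:clip}]
Suppose $B_n=O(k_n)$ and take $V=|Y|$. Then $\Lambda(s)\leq s/\lambda$ and
\[
\Delta_n(c)\leq\frac1{\lambda k_n}\int_0^{B_n}F(t)\,dt=o(B_n/k_n),
\]
so Theorem~\ref{th:weak} applies. If also $B_n=o(n/\log n)$, use
Proposition~\ref{prop:exp} with $N=n$, $k=k_n$, $T=B_n$ and $u=2\log n$. The
braces tend to zero and the failure probabilities are summable. As $W$ is
bounded, Lemma~\ref{lem:trunc} gives
$\limsup_nL(\gh)\leq L_M^*+65\gamma F_Y(M)$ almost surely, for every large
$M$. This proves strong consistency.

If $\limsup B_n/k_n=\infty$, choose increasing $n_j$ and finite
$t_j\in(\lambda,B_{n_j}]$ such that
$q_j=k_{n_j}\max(1/n_j,1/t_j)\leq2^{-j-1}$. Let the law of $V$ put mass $q_j$
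at $t_j$ for each $j$, and the remaining mass at $\lambda$. Then
$\Lambda(s)=s/\lambda$ for $s\leq1/2$. For $t<t_j$ we have $F(t)\geq q_j$, so
$T_{n_j}(c)\geq t_j$ and
$\Delta_{n_j}(c)\geq t_jq_j/(\lambda k_{n_j})\geq1/\lambda$. Consistency fails
for a law of $\mathcal P(V)$, and all such laws satisfy $|Y|\geq\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Here $\Lambda(1)s\leq\Lambda(s)\leq s/\lambda$ on $[0,1]$. Condition (c)
therefore says that $\int_0^{T_n(c)}F=o(k_n)$ for every $c$. If it holds, then
\[
\E\min(V,n)=\int_0^nF\leq\int_0^{T_n(c)}F+ck_n=(c+o(1))k_n
\]
for every $c$, so $\E\min(V,n)=o(k_n)$. Conversely, $\E\min(V,n)=o(k_n)$
gives $F(n)=o(k_n/n)$. Then $T_n(c)\leq n$ for large $n$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\Lambda(s)\asymp s^{\theta/\alpha}$ on $(0,1]$ and
$Q(u)\asymp u^{-1/\alpha}$ on $(0,1/2]$. Hence
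$\Delta_n(c)\asymp k_n^{-\theta/\alpha}\int_0^{T_n(c)}(1+t)^{-\theta}dt$. For
fixed $c$, this is of order
\[
k_n^{-\theta/\alpha}\quad(\theta>1),\qquad
k_n^{-1/\alpha}\log(n/k_n)\quad(\theta=1),\qquad
(n^{1-\theta}/k_n)^{1/\alpha}\quad(\theta<1).
\]
This proves the statements on weak consistency. For the last statement we may
assume weak consistency, which implies $k_n/\log n\to\infty$. For large $j$,
\[
2^j\Lambda^{-1}\bigl(c/T_{2^j}(c)\bigr)\asymp
c^{(\alpha+1)/\theta}\bigl(k_{2^j}/2^{j(1-\theta)}\bigr)^{1/\theta},
\]
with constants independent of $c$. If the ratio in the statement tends to
infinity, this quantity divided by $\log j$ tends to infinity, and
\eqref{eq:series} holds. If the ratio is bounded, the quantity is eventually
at most $\log j$ when $c$ is small, and \eqref{eq:series} fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hist}]
By Chernoff's bound, with probability tending to one, every cell contains
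between $k_n/2$ and $2k_n$ inputs. On this event, ERM is the rule
\eqref{eq:rule}, with $\mathcal N_n(x)$ the indices of the inputs in the cell
of $x$. We check the steps that used nearest neighbours.

Cell averages converge in $L_1(\mu)$, in probability, for every integrable
response $Y'$. This follows from \cite[Theorem 4.2]{GKKW} by truncation, since
their expected $L_1(\mu)$ norm is at most $\E|Y'|$. So
Lemma~\ref{lem:trunc} holds in probability. In the definition of $A(S)$,
replace the balls centred at $x$ by the cell of $x$. Lemma~\ref{lem:cover}
remains true, by keeping one observation for each cell involved.
Proposition~\ref{prop:exp} follows for $n=N$ and $k=k_n/2$, on the event above.
The first proof of Section~\ref{sec:cons} then applies, with $2C^2$ in place of
$C^2$ and $4Cc$ in place of $2Cc$.

In the first proof of Section~\ref{sec:lower}, which does not need $k$ to be an
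integer, take the event above for $\Omega_j$. The cell of $x\in\Gamma_j$ has
length $p<x$, so it lies in $(0,2x)$. Its observations are all regular with
probability at least $(1-1/k)^{2k}\geq1/16$. Thus
$\Prob(R\geq R_0/32)\geq\Prob(\Omega_j)/31$, and the rest is unchanged.

Finally, the proof of Corollary~\ref{cor:clip} shows that (c) holds for every
$V\geq\lambda$ exactly when $B_n=O(k_n)$, that is, when $v_nB_n=O(n)$.
\end{proof}

\end{document}
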